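\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Gamma Processes, Word Counts, and the Truncation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mom}{\mathcal{M}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
Variational inference for the infinite Gamma-Poisson topic model begins by truncating a stick-breaking construction of the gamma process. For a process of concentration $\theta$ and $N$ documents of mean length $\theta L$, existing guarantees call for at least $\theta\log(NL)$ topics. In this paper we determine, to first order, how many topics are needed to reproduce the distribution of the observed word counts. With a vocabulary of $V$ words, the answer is
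\[
K^*=\min_{r\geq1}\ \max\Big\{g_r,\ \frac{\theta}{2}\log\frac{N}{L^{r-1}}\Big\},
\]
where $g_1=1$, $g_2=V$, and $g_r=\lceil\binom{V+r-1}{r}/V\rceil$ for $r\geq3$. We assume fixed stick-breaking parameters, symmetric Dirichlet topics with a fixed parameter, $V\geq3$, $L\geq1$, and $K^*/\log V\to\infty$. For each fixed $\delta\in(0,1)$, every prior with at most $(1-\delta)K^*$ topics then has total variation error tending to one. The unmodified stick-breaking truncation, with $(1+\delta)K^*$ expected topics, has error tending to zero. Thus stick-breaking is asymptotically optimal among finite priors, at most half of the previously prescribed topics are needed, and longer documents can only lower the threshold. The proofs use a quantitative form of the Alexander--Hirschowitz interpolation theorem for random topics.
\end{abstract}

\section{Introduction}

The gamma process is a standard nonparametric prior for count data. Combined with a Poisson likelihood it gives the infinite Gamma-Poisson model \cite{titsias}, in which each datapoint contains an integer number of copies of each of infinitely many features. Roychowdhury and Kulis \cite{rk} gave a stick-breaking construction of the process, bounded the error made by stopping it after $R$ rounds, and used a truncated process for variational inference in a topic model. The cost of such an algorithm grows with the number of topics retained. It is therefore natural to ask whether the bound can be improved, and whether a different finite prior could do the same job with fewer topics.

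The bound of \cite{rk} controls the probability that a discarded topic is used anywhere in the corpus. Let $\theta$ be the concentration of the process, $N$ the number of documents and $\theta L$ their mean length. A corpus uses a Poisson number of topics with mean $\theta\log(1+NL)$, so no argument of this type can justify substantially fewer. But in the topic model the feature counts are hidden, and only word counts are observed. A topic may be used many times and still leave no detectable trace, because small changes to the other topics imitate it.

In this paper we find the truncation level that the word counts require. For a vocabulary of size $V$, define
\begin{equation}\label{eq:kstar}
K^*=\min_{r\geq1}\ \max\Big\{g_r,\ \frac{\theta}{2}\log\frac{N}{L^{r-1}}\Big\},
\qquad
g_r=\begin{cases}1&r=1,\\ V&r=2,\\ \big\lceil\frac1V\binom{V+r-1}{r}\big\rceil&r\geq3.\end{cases}
\end{equation}
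Apart from four small exceptions, $g_r$ is the generic rank of a complex symmetric tensor of order $r$ in dimension $V$. We hold the stick-breaking parameters and the symmetric Dirichlet parameter of the topics fixed, and consider any sequence of triples $(N,L,V)$ with
\begin{equation}\label{eq:regime}
V\geq3,\qquad L\geq1,\qquad K^*/\log V\to\infty.
\end{equation}
For fixed $\delta\in(0,1)$, we show that the truncation of \cite{rk} has vanishing total variation error once it retains $(1+\delta)K^*$ topics on average (Theorem~\ref{thm:upper}). We then show that the error tends to one for every prior with at most $(1-\delta)K^*$ topics (Theorem~\ref{thm:lower}). The competing prior may depend on $(N,L,V)$, and its weights and topics may have any joint distribution.

The two terms in \eqref{eq:kstar} have a simple meaning. About $g_r$ topics are needed to absorb the effect of the discarded ones on the moments of degree at most $r$. What remains is undetectable if the discarded mass, roughly $e^{-K/\theta}$ after $K$ topics, is below $(L^{r-1}/N)^{1/2}$. Three cases of the formula, each with $N\to\infty$, illustrate its range.
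\begin{itemize}
\item Suppose $\log V=o(\log N)$, and either $L$ is bounded or $V\geq\frac\theta2\log N$. Then $K^*\sim\frac\theta2\log N$. In the latter case the document length is irrelevant.
\item Suppose $V\geq 3$ is fixed and $\log L=(\log N)^s$ with $\frac{V-2}{V-1}<s<1$. Then $K^*\sim(\log N/\log L)^{V-1}/V!$, which is $o(\log N)$ and does not involve $\theta$.
\item Suppose $N=L^s$ with fixed $r\geq2$ and $s\in(r-2,r-1]$, while $V\to\infty$ and $V^{r-1}=o(\log N)$. Then eventually $K^*=g_r$, so the threshold is a staircase in $s$.
\end{itemize}
We also find the exact limiting error of the best $K$-topic prior when $K$, $V$ and $r\geq2$ are fixed and $L^{r-2}\ll N\ll L^{r-1}$ (Theorem~\ref{thm:fixed}).

\medskip
\noindent\textbf{Related Work.} Truncation bounds of the kind used in \cite{rk} go back to Ishwaran and James \cite{ij}. Campbell, Huggins, How and Broderick \cite{chhb} extend them to general series and superposition representations of completely random measures, and improve the bound of \cite{rk} by a factor of two in the error. Nguyen et al.\ \cite{nguyen} prove upper and lower bounds for approximations with independent weights. These results are uniform over observation likelihoods, or concern the worst one, and so do not go below the number of features used by the data. Ascolani \cite{ascolani} shows that density estimation and clustering require different truncation levels in Dirichlet process mixtures, when the data come from a fixed finite mixture. In our setting they come from the infinite model. To our knowledge, neither a lower bound over all finite priors nor a sharp threshold was known for the observed counts in the Gamma-Poisson model.

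The closest work in method is that of Ma, Wu and Yang \cite{mwy}, who determine up to constants the number of components needed to approximate worst-case univariate Gaussian mixtures. They use moment matching for upper bounds and the spectrum of moment matrices for lower bounds. Our argument in degree two is of the latter type; higher degrees need a different argument to obtain the sharp constant. Bounding a divergence by an orthogonal expansion in moment differences follows Wu and Yang \cite{wy}. The use of cumulants to expose the components of Poisson latent variable models appears in \cite{abgrv,pbl}.

\section{Background}

\subsection{Stick-breaking for the gamma process}

Fix $\alpha,\gamma,\beta>0$ and put $\theta=\alpha\gamma$. Let $\Omega$ be the probability simplex in $\R^V$, and $H$ the $\text{Dirichlet}(\beta,\ldots,\beta)$ distribution on it. The construction of \cite{rk}, with rate parameter $c=1/L$, is $G=L\mu$, where
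\[
\mu=\sum_{i=1}^\infty\sum_{j=1}^{C_i}E_{ij}e^{-T_{ij}}\delta_{\phi_{ij}}.
\]
Here $C_i\sim\text{Poisson}(\gamma)$, $E_{ij}\sim\text{Exp}(1)$, $T_{ij}\sim\text{Gamma}(i,\alpha)$ and $\phi_{ij}\sim H$, all independently. The truncation $\mu_R$ keeps the rounds $i\leq R$, and has $\text{Poisson}(\gamma R)$ atoms.

The $\text{Gamma}(i,\alpha)$ densities sum to $\alpha$, so the $T_{ij}$ form a Poisson process of rate $\theta$. Listing them in increasing order gives Bondesson's series \cite{bondesson,chhb},
\begin{equation}\label{eq:series}
\mu=\sum_{k\geq1}w_k\delta_{\phi_k},\qquad w_k=E_ke^{-T_k},\qquad T_1<T_2<\cdots.
\end{equation}
We write $d_k$ for the round of atom $k$. The pairs $(E_k,\phi_k)$ are iid and independent of $(T_k,d_k)_{k\geq1}$. We have $\E\mu(\Omega)=\theta$, and the formula for beta moments gives
\begin{equation}\label{eq:betamom}
\sup_{V\geq3}\E(V\phi_{kv})^s<\infty\qquad\text{for each }s>-\beta.
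\end{equation}

\subsection{The model}

Given a finite measure $L\nu$ on $\Omega$, a document $D\in\mathbb N^V$ is generated as follows. Draw a Poisson process with intensity $L\nu$. Each of its points $\phi$ contributes an independent $\text{Poisson}(\phi_v)$ number of copies of each word $v$. We denote the law of $D$ by $P_{L\nu}$. For $\nu=\mu$ this is the factor model $D\sim\text{Poi}(\Phi Z)$, $Z_k\sim\text{Poisson}(Lw_k)$, of \cite{rk}. Its generating function is
\begin{equation}\label{eq:pgf}
\E\prod_vs_v^{D_v}=\exp\Big\{L\int\big(e^{\langle\phi,s-\mathbf 1\rangle}-1\big)\,\nu(d\phi)\Big\}.
\end{equation}

The marginal laws of $N$ documents under the full and truncated priors are $\mathbf m_\infty=\E P_{L\mu}^N$ and $\mathbf m_R=\E P_{L\mu_R}^N$. With $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, the bound of \cite{rk}, as sharpened in \cite{chhb}, is
\[
\TV(\mathbf m_\infty,\mathbf m_R)\leq1-\exp\Big\{-N\theta L\Big(\frac{\alpha}{1+\alpha}\Big)^R\Big\}.
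\]
The right side can vanish only if eventually $\gamma R\geq\theta\log(NL)$. We measure the best possible performance with $K$ topics by
\[
\mathcal E_K=\inf_\Pi\ \TV\Big(\mathbf m_\infty,\int P_{L\nu}^N\,\Pi(d\nu)\Big),
\]
where $\Pi$ ranges over all priors on finite measures on $\Omega$ supported on at most $K$ points.

\subsection{Moments and interpolation}

For a vector $x$ we write $|x|=\sum_vx_v$ and $\|x\|$ for the Euclidean norm. For $a\in\mathbb N^V$ let $\nu[a]=\int\phi^a\,\nu(d\phi)$, and set
\[
\Mom_r(\nu)=(\nu[a])_{|a|=r}\in\R^M,\qquad M=M_r=\binom{V+r-1}{r}.
\]
Since $|\phi|=1$, this vector determines all moments of lower degree, including the total mass. Let $S_{K,r}$ be the set of vectors $\Mom_r(\nu)$ with $\nu$ supported on at most $K$ points. Distances to $S_{K,r}$ are taken in the maximum norm.

The sequence $g_r$ is nondecreasing, and
\begin{equation}\label{eq:size}
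rV\leq11\sqrt{g_r}\qquad(r,V\geq3).
\end{equation}
Indeed, $M_r/V=(r+V-1)!/(r!\,V!)$ is symmetric and nondecreasing in $r$ and $V$. With $x=\max(r,V)$, it is thus at least $x^2/6$, and at least $x^4/120$ if $\min(r,V)\geq5$. Hence it is always at least $(rV)^2/120$.

We will use three published results.
\begin{description}
\item[Interpolation] (Alexander and Hirschowitz \cite{ah}; see \cite[Theorem 1.1]{bo}). Let $r\geq3$ and $n\geq15$. The forms of degree $r$ in $V$ variables whose gradients vanish at $n$ general points of $\mathbb C^V$ form a subspace of codimension $\min(M_r,Vn)$. The condition $n\geq15$ excludes all exceptional cases.
\item[Sign patterns] (Warren \cite{warren}; see \cite{gj} for the version allowing zeros). If $l\geq j$, then $l$ real polynomials of degree at most $r$ in $j$ variables realize at most $(8erl/j)^j$ sign patterns in $\{-,0,+\}^l$.
\item[Uniform convergence] (see \cite[Chapters 12--13]{dgl}). Suppose a class of sets picks out at most $s$ subsets from any $l$ points. The empirical frequencies of $l$ iid points are then all within $1/4$ of the probabilities, except with probability at most $8se^{-l/512}$. For the sets $\{p\geq0\}$, with $p$ in a $j$-dimensional space of functions, one may take $s=(l+1)^j$.
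\end{description}

\section{From Moments to Word Counts}

\subsection{Matching moments}

We first show that each additional degree of matched moments gains a factor of $L$ in the sample size. For $b\in(0,\infty)^V$ and a finite signed measure $\zeta$, define
\[
\|\zeta\|_b^2=\sum_{a\in\mathbb N^V}\frac{e^{|a|}\,\zeta[a]^2}{a!\,b^a},\qquad
\chi_b(\phi)=\sum_v\frac{\phi_v^2}{b_v}.
\]
This is a finite norm, and $\|\delta_\phi\|_b^2=\exp\{e\chi_b(\phi)\}$.

\begin{thm}\label{thm:match}
Let $r\geq1$ and $L\geq1$. Suppose that $\Mom_r(\nu)=\Mom_r(\nu')$, and that $b=\int\phi\,\nu(d\phi)$ has positive coordinates. Then
\[
\TV(P_{L\nu}^N,P_{L\nu'}^N)\leq\tfrac12\sqrt{N/L^{r-1}}\ \|\nu-\nu'\|_b.
\]
\end{thm}
\begin{proof}
Put $\zeta=\nu'-\nu$ and $P_t=P_{L(\nu+t\zeta)}$ for $0\leq t\leq1$. By \eqref{eq:pgf}, $\partial_tP_t=h*P_t$, where the summable sequence $h$ has generating function
\[
L\sum_{|a|>r}\zeta[a](s-\mathbf1)^a/a!.
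\]
The Poisson points that contribute exactly one word produce independent Poisson counts with means $\lambda_v=Lb_v/e$, whatever the value of $t$. Denote their joint law by $\pi_\lambda$. Then $P_t=\pi_\lambda*Q_t$ for a probability distribution $Q_t$, and the Cauchy--Schwarz inequality gives
\[
\sum_x\frac{(\partial_tP_t(x))^2}{P_t(x)}\leq\sum_x\frac{(h*\pi_\lambda)(x)^2}{\pi_\lambda(x)}.
\]
Multiplying the generating function of $\pi_\lambda$ by $(s-\mathbf1)^a$ amounts to applying $\partial_\lambda^a$. Expanding the identity
\[
\sum_x\frac{\pi_{\lambda+u}(x)\pi_{\lambda+u'}(x)}{\pi_\lambda(x)}=\exp\Big\{\sum_v\frac{u_vu'_v}{\lambda_v}\Big\}
\]
shows that the sequences $\partial_\lambda^a\pi_\lambda$ are orthogonal for the weight $1/\pi_\lambda$, with squared norms $a!/\lambda^a$. Therefore
\[
\sum_x\frac{(\partial_tP_t(x))^2}{P_t(x)}\leq L^2\sum_{|a|>r}\frac{\zeta[a]^2}{a!\,\lambda^a}\leq L^{1-r}\|\zeta\|_b^2.
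\]
Integrating $\partial_t\sqrt{P_t}$ yields $\sum_x(\sqrt{P_1(x)}-\sqrt{P_0(x)})^2\leq\frac14L^{1-r}\|\zeta\|_b^2$. This squared Hellinger distance is subadditive over products and dominates the squared total variation distance.
\end{proof}

\subsection{Detecting a mismatch}

In the other direction, the moments of degree $r$ can be estimated once $N$ is large compared with $L^{r-2}$. This gives a single test against all $K$-topic models.

\begin{thm}\label{thm:test}
For each $B\geq1$ there is a constant $C_B$ such that, for all $r\geq2$, $L\geq1$ and $0<\eta\leq1$,
\[
\mathcal E_K\geq\Prob\big\{\dist(\Mom_r(\mu),S_{K,r})>2\eta\big\}-\frac{3\theta+8}{B}-\frac{M_r\,r^{C_Br}L^{r-2}}{N\eta^2}.
\]
\end{thm}
\begin{proof}
We may assume $N\geq r$, as the bound is otherwise trivial. We first construct an estimator of $\Mom_r(\nu)$ and bound its error when $\nu(\Omega)\leq B$. The value of $C_B$ may change from line to line. For $|t|\leq1$,
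\[
\log\E e^{t(D_v-\E D_v)}=L\int\big(e^{\phi_v(e^t-1)}-1-t\phi_v\big)\,\nu(d\phi)\leq C_BLt^2.
\]
Taking $t=\pm L^{-1/2}$ gives $\E|D_v-\E D_v|^{2j}\leq(C_Bj\sqrt L)^{2j}$ for all $j\geq1$.

Let $\kappa_a$ be a joint cumulant of $D$ of order $|a|=j\in[2,r]$. Following Good \cite{good}, take $j$ documents and put $Y=\sum_{l=1}^j\omega^lD^{(l)}$, where $\omega$ is a primitive $j$th root of unity. By multilinearity, the cumulants of $Y$ of order below $j$ vanish, and those of order $j$ are $j$ times those of $D$. Thus $\E Y^a=j\kappa_a$. Centering the documents does not change $Y$, so $\E|Y^a|^2\leq(C_Bj^2\sqrt L)^{2j}$. Averaging $\operatorname{Re}Y^a/j$ over $\lfloor N/j\rfloor$ disjoint groups estimates $\kappa_a$ with mean squared error at most $r^{C_Br}L^r/N$. For $j=1$ the sample mean does the same.

Since $D$ is compound Poisson, $\kappa_a$ is the integral against $L\nu$ of the $a$th moment of a $\text{Poisson}(\phi)$ vector. The corresponding factorial moment is $\phi^a$. Expanding falling factorials therefore expresses $L\nu[a]$ as a combination of the $\kappa_{a'}$, $0\neq a'\leq a$, whose coefficients have absolute sum $a!$. Chebyshev's inequality and a union bound now give an estimator $\widehat\Mom$ with
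\begin{equation}\label{eq:est}
P^N_{L\nu}\big\{\|\widehat\Mom-\Mom_r(\nu)\|_\infty>\eta\big\}\leq\frac{M_r\,r^{C_Br}L^{r-2}}{2N\eta^2}
\qquad\text{whenever }\nu(\Omega)\leq B.
\end{equation}

Consider the event
\[
A=\big\{|D^{(1)}|\leq BL/2\ \text{ and }\ \dist(\widehat\Mom,S_{K,r})>\eta\big\}.
\]
Let $\nu$ have at most $K$ atoms. If $\nu(\Omega)\leq B$, then $P_{L\nu}^N(A)$ is bounded by \eqref{eq:est}. Otherwise it is at most $8/B$, because $|D^{(1)}|$ has mean $L\nu(\Omega)$ and variance $2L\nu(\Omega)$. Under the full model, Markov's inequality bounds the probabilities of $\mu(\Omega)>B$ and $|D^{(1)}|>BL/2$ by $\theta/B$ and $2\theta/B$. Outside these events and the one in \eqref{eq:est}, $A$ occurs whenever $\dist(\Mom_r(\mu),S_{K,r})>2\eta$. Subtracting the two probabilities of $A$ proves the claim.
\end{proof}

\section{The Geometry of the Leading Topics}\label{sec:geom}

We now study how $\Mom_r(\mu)$ responds to changes in the first $n$ atoms of \eqref{eq:series}. Throughout this section $n\to\infty$, and $V\geq3$ and $r\geq1$ may vary with $n$ subject to
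\begin{equation}\label{eq:standing}
\log V=o(n),\qquad g_{r-1}\leq n,
\end{equation}
where $g_0=1$. By \eqref{eq:size} and $M_r\leq VM_{r-1}$, we have $r\leq5\sqrt n$ and $M\leq V^2n$. Constants $C$ depend only on $\alpha,\gamma,\beta$, and $\poly$ denotes a quantity bounded by $(nV)^C$. Inequalities are asserted for large $n$, and ``with high probability'' means with probability tending to one. Set
\[
\sigma=\exp\{-n^{3/4}(\log V)^{1/4}\}.
\]
Then $\sigma=e^{-o(n)}$, while $\poly\cdot\sigma^s\to0$ for every fixed $s>0$.

Encode atom $k$ by the vector $y_k=w_k\phi_k$, and let $y=(y_1,\ldots,y_n)\in(0,\infty)^{Vn}$. These atoms contribute to $\Mom_r(\mu)$ the vector
\[
F(y)=\sum_{k=1}^n\big(y_k^a\,|y_k|^{1-r}\big)_{|a|=r}.
\]
The first partial derivatives of $y_k^a|y_k|^{1-r}$ are bounded by $2r$, and the second by $4r^2/|y_k|$. The Jacobian $J=DF(y)=[J_1,\ldots,J_n]$ depends only on the topics. Identifying $p\in\R^M$ with the form $p(\phi)=\sum_ap_a\phi^a$, we have
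\begin{equation}\label{eq:jac}
J_k^\top p=\nabla p(\phi_k)-(r-1)p(\phi_k)\mathbf1,\qquad\langle\phi_k,J_k^\top p\rangle=p(\phi_k).
\end{equation}
Hence $|p(\phi_k)|\leq\|J_k^\top p\|$, and $J_k^\top p=0$ exactly when $\nabla p(\phi_k)=0$. Note also that $\sum_{|a|=r}\phi^a\leq1$ on $\Omega$, so that $|p(\phi)|\leq\|p\|$.

\subsection{Quantitative interpolation}

For $r\geq3$, the Alexander--Hirschowitz theorem says that $J$ has full rank almost surely. Since the weights decay exponentially, we need lower bounds of the form $e^{-o(n)}$ on its singular values.

\begin{thm}\label{thm:cond}
Assume \eqref{eq:standing} and fix $\epsilon\in(0,1)$. Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] The matrix with columns $\phi_1,\ldots,\phi_{\min(n,V)}$ has least singular value at least $\sqrt\sigma$.
\item[(b)] If $r\geq3$ and $n<g_r$, then at least $(1-\epsilon)Vn$ singular values of $J$ are at least $\sigma$.
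\item[(c)] If $g_r\leq(1-\epsilon)n$, then $\|J^\top p\|\geq\sigma\|p\|$ for all $p\in\R^M$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\phi_k=\xi_k/|\xi_k|$, with the $\xi_{kv}$ iid $\text{Gamma}(\beta,1)$.

\emph{Part (a).} The least singular value of $[\xi_1,\ldots,\xi_{\min(n,V)}]$ is at least $n^{-1/2}$ times the smallest distance from a column to the span of the others. Condition on the others and choose a unit normal to their span. It has a coordinate of size at least $V^{-1/2}$. The gamma law gives mass at most $Ct^{\min(\beta,1)}$ to an interval of length $t$, so the distance is below $t$ with probability at most $C(t\sqrt V)^{\min(\beta,1)}$. Also $\max_{k\leq n}|\xi_k|\leq n^2V$ with high probability. A union bound with $t=n^{5/2}V\sqrt\sigma$ proves (a).

\emph{Logarithmic integrals.} For the other parts we use an argument familiar from the theory of Mahler measure. If $X\sim\text{Gamma}(\beta,1)$, then
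\[
\E\log|X-z|\geq\log(1+|z|)-C\qquad\text{for all }z\in\mathbb C.
\]
To see this, note that $1+|X-z|\geq(1+|z|)/(1+X)$. Moreover the negative part of $\log|X-z|$ has bounded expectation by H\"older's inequality, as the density of $X$ has an integrable power greater than one. Factoring a nonzero univariate polynomial $Q$ into linear terms, we obtain
\[
\E\log|Q(X)|\geq\log|Q_j|-C\deg Q\qquad\text{for every coefficient }Q_j.
\]
We apply this to one variable at a time. If we always select the leading coefficient, the degrees used sum to at most the total degree. So every nonzero polynomial $Q$ with integer coefficients satisfies
\begin{equation}\label{eq:logint}
\E\log|Q(\xi_1,\ldots,\xi_n)|\geq-C\deg Q.
\end{equation}
For a form $p$ of degree $r$ with $\|p\|=1$, we instead select a monomial whose coefficient has size at least $M^{-1/2}$. Since $\E\log|\xi_1|\leq\log(\beta V)$ and $M\leq V^r$, this gives
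\begin{equation}\label{eq:logform}
\E\log|p(\phi_1)|\geq-CrV.
\end{equation}

\emph{Counting small singular values.} Suppose $r\geq3$, so that $V=g_2\leq n$. For $15\leq n_0\leq n$, let $J^0=[J_1,\ldots,J_{n_0}]$ have singular values $s_1,\ldots,s_m$, where $m=\min(M,Vn_0)$. Each entry of $J_k$ is an integer form of degree $r$ in $\xi_k$, divided by $|\xi_k|^r$. By the interpolation theorem, some $m\times m$ minor of $J^0$ is not identically zero. Its absolute value is at most $s_1\cdots s_m$, so \eqref{eq:logint} gives
\[
\E\sum_{i=1}^m\log s_i\geq-Cmr\log n.
\]
Every $s_i$ is at most $n^C$. With $\tau=\exp(-n^{2/3})$, it follows that
\begin{equation}\label{eq:count}
\E\,\#\{i:s_i<\tau\}\leq Cmr\,n^{-2/3}\log n.
\end{equation}

\emph{Part (b).} Take $n_0=n$. Then $m=Vn$, because $n<g_r$. As $r\leq5\sqrt n$, the right side of \eqref{eq:count} is $o(m)$. Markov's inequality and $\tau\geq\sigma$ prove (b).

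\emph{Part (c).} If $r=1$, each $J_k$ is the identity. If $r=2$, then $V\leq n$. Write $p(\phi)=\phi^\top A\phi$ with $A$ symmetric, so that $\|p\|\leq\sqrt2\|A\|_F$. By \eqref{eq:jac}, $2\|A\phi_k\|\leq(1+\sqrt V)\|J_k^\top p\|$. By (a), $\sum_k\|A\phi_k\|^2\geq\sigma\|A\|_F^2$. These inequalities give the claim.

If $r\geq3$, take $n_0=\lfloor(1-\epsilon)n\rfloor\geq g_r$, so that $m=M\leq Vn$. Let $W\subset\R^M$ be spanned by the left singular vectors of $J^0$ with singular value below $\tau$. By \eqref{eq:size} and \eqref{eq:count}, $\E\dim W\leq Cn^{5/6}\log n$. Thus $\dim W\leq n^{0.9}$ with high probability.

We control $W$ using the remaining $n-n_0\geq\epsilon n$ topics, which are independent of it. For a unit vector $p\in W$, let $A_p=\{\phi:|p(\phi)|\geq\tau\}$. Since $|p|\leq1$ on $\Omega$, \eqref{eq:logform} and \eqref{eq:size} give $H(A_p)\geq1-Cn^{-1/6}\geq1/2$. Each $A_p$ is the union of $\{p-\tau\geq0\}$ and $\{-p-\tau\geq0\}$. These sets therefore pick out at most $(n+1)^{2(\dim W+1)}=e^{o(n)}$ subsets of any $n-n_0$ points. By uniform convergence, with high probability every $A_p$ contains one of the remaining topics.

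Finally, write any $p\in\R^M$ as $p_1+p_2$ with $p_1\in W$ and $p_2\perp W$. Then
\[
\tau\|p_2\|\leq\|J^\top p\|,\qquad
\tau\|p_1\|\leq\max_{k\leq n}|p_1(\phi_k)|\leq\|J^\top p\|+\|p_2\|.
\]
Hence $\|J^\top p\|\geq\tau^2\|p\|/3\geq\sigma\|p\|$.
\end{proof}

\subsection{Moving the atoms}

Both halves of the threshold use the fact that a sufficiently small displacement of $y$ hardly changes its distribution. Let $\mathcal F$ be the $\sigma$-field generated by $(T_k,d_k)_{k\geq1}$ and $(E_k,\phi_k)_{k>n}$. Call $y$ \emph{regular} if
\[
\min(w_k,e^{-T_k})\geq\sigma e^{-n/\theta}\quad\text{and}\quad\phi_{kv}\geq\sigma
\qquad\text{for all }k\leq n,\ v\leq V,
\]
and put $\rho=\sigma^3e^{-n/\theta}$.

\begin{lem}\label{lem:move}
Under \eqref{eq:standing}, $y$ is regular with high probability. If $y$ is regular and $\|y'-y\|\leq\rho$, then $|y'_{kv}/y_{kv}-1|\leq\sigma$ for all $k,v$, and
\begin{equation}\label{eq:local}
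\|DF(y')\|\leq\poly,\quad\|D^2F(y')\|\leq\poly\cdot\frac{e^{n/\theta}}{\sigma},\quad\|DF(y')-J\|\leq\frac\sigma2.
\end{equation}
Moreover, let $\Theta$ be an $\mathcal F$-measurable $C^1$ injection from an open subset of $\R^{Vn}$ into $\R^{Vn}$. Suppose that on an event $\mathcal G$, the vector $y$ is regular and lies in its domain, $\|\Theta(y)-y\|\leq\rho$, and $|\det D\Theta(y)|\geq1-o(1)$ uniformly. Then, uniformly over $\mathcal F$-measurable sets $\mathcal A$,
\begin{equation}\label{eq:move}
\Prob\{\mathcal G,\ \Theta(y)\in\mathcal A\}\leq(1+o(1))\,\Prob\{y\in\mathcal A\}.
\end{equation}
\end{lem}
\begin{proof}
With high probability $T_n\leq n/\theta+n^{2/3}$ and $\min_{k\leq n}E_k\geq n^{-2}$. By \eqref{eq:betamom}, $\Prob\{\phi_{kv}<\sigma\}\leq C(V\sigma)^{\beta/2}$. A union bound proves regularity.

The coordinates of a regular $y$ are at least $\rho/\sigma$, which bounds their relative changes. The derivative bounds for $F$ then give the first two parts of \eqref{eq:local}. The third follows from $\poly\cdot\sigma^2\leq\sigma/2$.

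Conditionally on $\mathcal F$, the vector $y$ has density
\[
\psi(y)\propto\prod_{k=1}^n\Big[\exp\{-e^{T_k}|y_k|\}\,|y_k|^{1-V\beta}\prod_vy_{kv}^{\beta-1}\Big].
\]
For regular $y$ and $\|y'-y\|\leq\rho$, we have $|\log\psi(y')-\log\psi(y)|\leq\poly\cdot\sigma=o(1)$. The change of variables formula gives \eqref{eq:move}.
\end{proof}

\subsection{Separation from smaller models}

We next show that a model with appreciably fewer than $n$ topics cannot match the moments of $\mu$ much more accurately than the size of the $n$th weight.

\begin{thm}\label{thm:sep}
Assume \eqref{eq:standing} and $n<g_r$. Fix $\epsilon\in(0,1/2)$ and let $1\leq K\leq(1-2\epsilon)n$. There is a deterministic $\eta=e^{-n/\theta-o(n)}$ such that, with high probability, $\dist(\Mom_r(\mu),S_{K,r})\geq\eta$.
\end{thm}
\begin{proof}
Since $g_1=1$, we have $r\geq2$. If $r=2$, then $n<V$. By regularity and Theorem~\ref{thm:cond}(a), the $n$th eigenvalue of $\int\phi\phi^\top\mu(d\phi)$ is at least $\sigma^2e^{-n/\theta}$. The corresponding matrix for $K$ atoms has rank below $n$, so we may take $\eta=\sigma^2e^{-n/\theta}/V$.

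Let $r\geq3$. We will show that a random displacement of $y$ achieves the separation, and then remove the displacement by Lemma~\ref{lem:move}. Put
\[
m=\lceil(1-\epsilon)Vn\rceil,\qquad q=\lceil\sigma^{-5/\epsilon}\rceil,\qquad\eta=\frac{2\rho}{\sigma q},
\]
and note that $m\geq Vn/2$ and $m-VK\geq\epsilon m$. Let $\mathcal G$ be the event that $y$ is regular and $J$ has $m$ singular values of size at least $\sigma$. It has high probability by Theorem~\ref{thm:cond}(b). Fix an outcome in $\mathcal G$, draw $u$ uniformly from the ball of radius $\rho$ in $\R^{Vn}$, and set
\[
x(u)=\Mom_r(\mu)+F(y+u)-F(y).
\]

Let $U$ be the span of the top $m$ right singular vectors of $J$. By \eqref{eq:local}, $\|x(u)-x(u')\|\geq\frac\sigma2\|u-u'\|$ whenever $u-u'\in U$. So, on each translate of $U$, the preimage of a set of diameter $\ell$ lies in a ball of radius $2\ell/\sigma$. The ball of radius $\rho$ contains the product of the balls of radius $\rho/\sqrt2$ in $U$ and $U^\perp$. By Fubini's theorem, $x(u)$ falls in any given set of diameter $\ell$ with probability at most
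\begin{equation}\label{eq:smallball}
2^{Vn/2}\Big(\frac{2\ell}{\sigma\rho}\Big)^m\leq\Big(\frac{4\ell}{\sigma\rho}\Big)^m.
\end{equation}

Now partition the cube of side $2\rho/\sigma$ centered at $\Mom_r(\mu)$ into $q^M$ grid cells of side $\eta$. The set $S_{K,r}$ lies in the image of the polynomial map
\[
(z_1,\ldots,z_K)\mapsto\Big(\sum_kz_k^a\Big)_{|a|=r}
\]
on $\R^{VK}$. The cell containing an image point is determined by the signs of $M(q+1)$ polynomials of degree $r$, one for each grid hyperplane. By the sign pattern bound, $S_{K,r}$ meets at most
\[
\big(8erM(q+1)\big)^{VK}\leq(q/\sigma)^{VK}
\]
cells.

Both $\eta$ and $\|x(u)-\Mom_r(\mu)\|\leq\poly\cdot\rho$ are below $\rho/(2\sigma)$. Thus, if $\dist(x(u),S_{K,r})<\eta$, then $x(u)$ lies in the cube of side $3\eta$ concentric with one of these cells. By \eqref{eq:smallball} with $\ell=3\eta\sqrt M$, this has probability at most
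\[
\Big(\frac q\sigma\Big)^{VK}\Big(\frac{24\sqrt M}{\sigma^2q}\Big)^m\leq q^{-\epsilon m}\sigma^{-4m}\leq\sigma^m\to0.
\]

Let $\mathcal A$ be the set of values of $y$ for which, with the atoms $k>n$ held fixed, the moment vector is at distance at least $\eta$ from $S_{K,r}$. This set is $\mathcal F$-measurable, and we have shown that $\Prob\{\mathcal G,\ y+u\in\mathcal A\}\to1$. Applying \eqref{eq:move} to each translation $y\mapsto y+u$ and averaging over $u$ gives $\Prob\{y\in\mathcal A\}\to1$.
\end{proof}

\section{The Truncation Threshold}

\subsection{Truncation analysis}

We can now analyze the truncation of \cite{rk}. The idea is to move the retained atoms so that they absorb the low-degree moments of the discarded ones. The move is too small to change the law of the retained atoms appreciably, so it serves only as a coupling and need not be carried out.

\begin{thm}\label{thm:upper}
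Fix $\alpha,\gamma,\beta>0$ and $\delta\in(0,1)$, and assume \eqref{eq:regime}. If $\gamma R\geq(1+\delta)K^*$, then $\TV(\mathbf m_\infty,\mathbf m_R)\to0$.
\end{thm}
\begin{proof}
Let $r$ attain the minimum in \eqref{eq:kstar}, so that
\begin{equation}\label{eq:choice}
g_r\leq K^*,\qquad\sqrt{N/L^{r-1}}\leq e^{K^*/\theta}.
\end{equation}
Put $n=\lceil(1+\delta/3)K^*\rceil$ and $n'=\lceil(1+2\delta/3)K^*\rceil$. Then \eqref{eq:standing} and the hypothesis of Theorem~\ref{thm:cond}(c) hold.

\emph{The discarded atoms.} Let $t=(1+5\delta/6)K^*/\theta$. With high probability $T_{n'}\leq t$. The expected number of atoms with $T_k\leq t$ and $d_k>R$ is
\[
\gamma\sum_{i>R}\Prob\{\text{Poisson}(\alpha t)\geq i\}.
\]
This tends to zero by a Chernoff bound, since $R\to\infty$ and $\alpha t/R\leq(1+5\delta/6)/(1+\delta)$. So with high probability the first $n'$ atoms are retained, and
\[
\mu=\mu_R+\zeta,\qquad\zeta=\sum_{k>n',\ d_k>R}w_k\delta_{\phi_k}.
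\]

Let $b=\int\phi\,\mu(d\phi)$. We claim that, with high probability,
\begin{equation}\label{eq:envelope}
w_k\leq\exp\{-k/\theta+k^{2/3}\log n\},\qquad\chi_b(\phi_k)\leq k^{2/3}\log n\qquad\text{for all }k.
\end{equation}
For the first bound, $\sup_kk^{-2/3}(\log w_k+k/\theta)$ is almost surely finite, by the law of the iterated logarithm and the Borel--Cantelli lemma. Its law depends only on $\theta$. For the second, the Cauchy--Schwarz inequality gives
\[
\chi_b(\phi_k)^2\leq\Big(\frac1V\sum_v(V\phi_{kv})^4\Big)\Big(\frac1V\sum_v(Vb_v)^{-2}\Big).
\]
By \eqref{eq:betamom} and a union bound, the first factor exceeds $sk^{4/3}$ for some $k$ with probability at most $C/s$. Fix an integer $l>2/\beta$. Since $b_v\geq\prod_{k\leq l}(w_k\phi_{kv})^{1/l}$, the second factor is at most $\prod_{k\leq l}w_k^{-2/l}$ times a variable of bounded mean, again by \eqref{eq:betamom}. It is thus bounded in probability, uniformly in $V$. This proves \eqref{eq:envelope}.

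The vector $z=\Mom_r(\zeta)$ is $\mathcal F$-measurable, and \eqref{eq:envelope} implies
\begin{equation}\label{eq:tail}
\|z\|\leq\zeta(\Omega)\leq\|\zeta\|_b\leq\sum_{k>n'}w_k\exp\{e\chi_b(\phi_k)/2\}\leq e^{-n'/\theta+o(n)}.
\end{equation}
Let $\mathcal G$ be the event that the first $n'$ atoms are retained, $y$ is regular, and both \eqref{eq:envelope} and the conclusion of Theorem~\ref{thm:cond}(c) hold. It has high probability.

\emph{The coupling.} On the open set of positive $y'$ where $A=DF(y')$ is surjective, consider the vector field
\[
X(y')=A^\top(AA^\top)^{-1}z.
\]
Let $\Theta$ be the time-one map of its flow. This is an $\mathcal F$-measurable smooth injection on its open domain. On $\mathcal G$, the least singular value of $A$ is at least $\sigma/2$ throughout the ball of radius $\rho$ about $y$. By \eqref{eq:local} and \eqref{eq:tail}, in this ball
\[
\|X\|\leq2\|z\|/\sigma<\rho,\qquad
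|\operatorname{div}X|\leq\poly\cdot\sigma^{-5}e^{n/\theta}\|z\|=o(1),
\]
because $n'-n$ is of order $n$. The trajectory from $y$ therefore stays in the ball up to time one, and Liouville's formula gives $\det D\Theta(y)=1+o(1)$. Since $AX=z$, we have $F(\Theta(y))=F(y)+z$.

On $\mathcal G$, let $\mu'$ be $\mu_R$ with $y$ replaced by $\Theta(y)$. Off $\mathcal G$, let $\mu'=\mu_R$. By \eqref{eq:move}, the laws of $\mu'$ and $\mu_R$ are at total variation distance $o(1)$, and hence so are $\E P_{L\mu'}^N$ and $\mathbf m_R$. On $\mathcal G$ we also have $\Mom_r(\mu')=\Mom_r(\mu)$.

\emph{The higher moments.} Work on $\mathcal G$, and let $\epsilon_k$ be the largest relative change in a coordinate of $y_k$. Then $\epsilon_k\leq\sigma\leq1/8$ and $\epsilon_kw_k\leq2\|z\|/\sigma^2$. For any $a\in\mathbb N^V$, the logarithm of $w_k\phi_k^a=y_k^a|y_k|^{1-|a|}$ changes by at most $(4|a|+2)\epsilon_k$. By convexity of the exponential, the moment itself changes by at most $11\epsilon_k2^{|a|}w_k\phi_k^a$. Using \eqref{eq:envelope} and \eqref{eq:tail}, we get
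\[
\|\mu-\mu'\|_b\leq\|\zeta\|_b+11\sum_{k\leq n}\epsilon_kw_k\exp\{2e\chi_b(\phi_k)\}\leq e^{-n'/\theta+o(n)}.
\]
Theorem~\ref{thm:match} and \eqref{eq:choice} now show that, uniformly on $\mathcal G$,
\[
\TV(P_{L\mu}^N,P_{L\mu'}^N)\leq e^{(K^*-n')/\theta+o(n)}\to0.
\]
Taking expectations completes the proof.
\end{proof}

\subsection{A lower bound for all finite priors}

No other choice of weights and topics improves on this level to first order.

\begin{thm}\label{thm:lower}
Fix $\alpha,\gamma,\beta>0$ and $\delta\in(0,1)$, and assume \eqref{eq:regime}. If $K\leq(1-\delta)K^*$, then $\mathcal E_K\to1$. In particular, if $\gamma R\leq(1-\delta)K^*$, then $\TV(\mathbf m_\infty,\mathbf m_R)\to1$.
\end{thm}
\begin{proof}
By monotonicity we may take $K=\lfloor(1-\delta)K^*\rfloor$. Put $n=\lfloor(1-\delta/2)K^*\rfloor$, and choose $r\geq2$ with $g_{r-1}\leq n<g_r$. Then \eqref{eq:standing} holds. Since $g_{r-1}<K^*$, the term of index $r-1$ in \eqref{eq:kstar} forces
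\[
N/L^{r-2}\geq e^{2K^*/\theta}.
\]
Theorem~\ref{thm:sep}, with $\epsilon=\delta/5$, gives a separation $\eta=e^{-n/\theta-o(n)}$ with high probability. Apply Theorem~\ref{thm:test} with $\eta/3$ and a fixed $B$. As $M\leq V^2n$ and $r\leq5\sqrt n$, its last term is at most
\[
\exp\{2(n-K^*)/\theta+o(n)\}\to0.
\]
Hence $\liminf\mathcal E_K\geq1-(3\theta+8)/B$, and we let $B\to\infty$.

For the last assertion, $\mu_R$ has at most $(1-\delta/2)K^*$ atoms with high probability. Conditioning on this event changes $\mathbf m_R$ by $o(1)$, and the first assertion applies with $\delta/2$.
\end{proof}

\subsection{A bounded number of topics}

Condition \eqref{eq:regime} excludes a fixed vocabulary with $N$ polynomial in $L$, since $K^*$ is then bounded. Between consecutive integer powers of $L$, we can instead identify the optimal error itself.

\begin{thm}\label{thm:fixed}
Fix $\alpha,\gamma,\beta>0$, $V\geq3$, $K\geq1$ and $r\geq2$. If $N/L^{r-2}\to\infty$ and $N/L^{r-1}\to0$, then
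\[
\mathcal E_K\to\Prob\{\Mom_r(\mu)\notin S_{K,r}\}.
\]
\end{thm}
\begin{proof}
The hypotheses imply $L\to\infty$. The set $S_{K,r}$ is closed, because $\Omega$ is compact and the total mass is a linear function of the moment vector. The lower bound follows from Theorem~\ref{thm:test} by taking the limit, and then letting $\eta\to0$ and $B\to\infty$.

For the upper bound, the moment map from $[0,\infty)^K\times\Omega^K$ onto $S_{K,r}$ is continuous with $\sigma$-compact domain, and so has a Borel right inverse. When $\Mom_r(\mu)\in S_{K,r}$, this selects a measure $\mu'$ with at most $K$ atoms and $\Mom_r(\mu')=\Mom_r(\mu)$. Otherwise put $\mu'=0$. The finite variable $\|\mu-\mu'\|_b$ does not depend on $N$ or $L$. On the first event, Theorem~\ref{thm:match} therefore gives $\TV(P_{L\mu}^N,P_{L\mu'}^N)\to0$. Dominated convergence finishes the proof.
\end{proof}

For $r=2$, the limit is the probability that the completely positive rank of $\int\phi\phi^\top\mu(d\phi)$ exceeds $K$. For every $r$, Carath\'eodory's theorem shows that it is zero when $K\geq M_r$. In this regime a fixed number of topics reproduces the law of the corpus, even though the number of topics used to generate it tends to infinity.

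\section{Conclusion}

We have identified the first-order truncation threshold for the observed word counts in the infinite Gamma-Poisson topic model, for fixed $\alpha,\gamma,\beta$ and under \eqref{eq:regime}. The guarantee of \cite{rk} can be improved by at least a factor of two in the number of topics, and by an unbounded factor for sufficiently long documents. The construction itself cannot be improved to first order, since it attains the lower bound for all finite priors. These results concern the error due to the finite prior, and do not address the further error of a mean-field approximation. It remains open to determine the width of the transition, and to treat vocabularies with $\log V$ comparable to or larger than $K^*$.

\end{document}
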